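# Solvability of the Cavity Equations for the Second Eigenpair: a Sharp Bound for Erdős–Rényi Graphs of Slowly Growing Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-instance cavity equations of Susca, Vivo and Kühn for the second largest eigenpair of a graph have a solution with positive inverse variances if $\lambda_2$ exceeds the spectral radius $\rho$ of the universal cover, and none if $\lambda_2<\rho$. We study the sign of $\lambda_2-\rho$ for Erdős–Rényi graphs with $N$ nodes and mean connectivity between $(\log N)^{1/2+\kappa}$ and $(\log N)^{1-\kappa}$, for fixed $\kappa>0$. In this range we prove that such a solution exists with probability at most $1-\Phi(\sqrt2)+o(1)\approx7.9\%$, where $\Phi$ is the normal distribution function, and that this constant is attained along subsequences. The reason is that these graphs satisfy the exact one-sided Ramanujan bound $\lambda_2<\rho$ with probability at least $\Phi(\sqrt2)-o(1)\approx92.1\%$. The proof compares the fluctuation of the number of shortest cycles through one hub with the norm of the free group that these cycles generate.

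## 1. Introduction

The second largest eigenvalue of a graph measures its expansion [1], and the corresponding eigenvector is the basic input of spectral clustering. Susca, Vivo and Kühn [2] proposed to compute this eigenpair by deflating the top eigenvector and applying the cavity method. They first obtain recursions on a single instance, and then pass to distributional equations for ensembles of bounded degree. Here we ask how often the single-instance recursions have a solution.

The answer depends on the spectral radius $\rho$ of the universal covering tree. Following Greenberg (see [1]), a graph is called *Ramanujan* if its non-trivial eigenvalues lie in $[-\rho,\rho]$. Irregular bipartite examples were constructed by Marcus, Spielman and Srivastava [3]. Random regular graphs satisfy the bound up to $o(1)$ [4], as do the new eigenvalues of random lifts [5]. The exact probability for random regular graphs was found by Huang, McKenzie and Yau [6]. For irregular random graphs the cover is itself random. Their spectra are discussed in [7, 8], but we know of no published computation of the corresponding probability.

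The extreme eigenvalues of sparse Erdős–Rényi (ER) graphs are governed by hubs [9]. In our range of connectivities, Alt, Ducatez and Knowles [10] proved that the top eigenvalue is an outlier and that the second eigenvector is localised. They also found the law of $\lambda_2$, whose fluctuations are an inverse power of $\log N$. This does not decide the sign of $\lambda_2-\rho$, because the two numbers turn out to agree to within $N^{-1/2}$.

Their difference is produced by cycles through the leading hub. The series over these cycles diverges, since the top eigenvalue lies above $\lambda_2$. We show that the correct result is obtained by subtracting the mean number of cycles. If there are $\nu\gg1$ shortest cycles, they shift $\lambda_2$ by $2\sqrt\nu$ times a standard Gaussian variable, in suitable units. On the cover they generate a free group, and shift $\rho$ by $2\sqrt{2\nu-1}$. The ratio of the two scales is the $\sqrt2$ in our bound.

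The paper is organised as follows. Section 2 formulates the problem and states the result. Section 3 gives the solvability criterion and applies it to random regular graphs. Section 4 treats ER graphs, and Section 5 summarises. Three supporting lemmas are proved in the appendices.

## 2. Formulation of the problem

Let $J$ be the symmetric weighted adjacency matrix of a finite graph, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and top eigenvector $u$. Let $\rho$ be the norm of $J$ lifted to the universal cover, maximised over components. At full deflation, the equations of [2, Section 3.2] are

$$
\omega_j^{(i)}=\lambda-\sum_{l\in\partial j\setminus i}\frac{J_{jl}^2}{\omega_l^{(j)}},\qquad
h_j^{(i)}=\sum_{l\in\partial j\setminus i}\frac{J_{jl}h_l^{(j)}}{\omega_l^{(j)}}. \tag{1}
$$

The fields $\omega_j,h_j$ are given by the same sums over all of $\partial j$. The vector $v_j=h_j/\omega_j$ must satisfy $|v|^2=N$ and $(u,v)=0$. The fields $\omega$ are inverse variances of Gaussian marginals. We therefore call the equations *solvable* if, for some real $\lambda$, they have a solution in which all $\omega_j^{(i)}$ and $\omega_j$ are positive.

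Our ensemble is the ER graph $\mathbb G$ with edge probability $p=c/N$ and unit weights, so that $J=A$ is the adjacency matrix. We write $L=\log N$ and assume, for a fixed $\kappa>0$,

$$
L^{1/2+\kappa}\le c\le L^{1-\kappa}. \tag{2}
$$

For an integer $n=n_N$, define

$$
\Delta=\frac{L}{\log(L/c)},\qquad \mu=\frac{\Delta^2c^{\,n-2}}{2N},\qquad y=\frac{\sqrt{\Delta\mu}}{c}.
$$

Asymptotically, $\Delta$ is the maximal degree and $\mu$ is the mean number of $n$-cycles through a node of that degree.

**Theorem.** *Assume (2), and let $P_N$ be the probability that the cavity equations are solvable on $\mathbb G$.*

*(a) For every such sequence $c=c_N$,*

$$
\limsup_{N\to\infty}P_N\le\limsup_{N\to\infty}\mathbb P(\lambda_2\ge\rho)\le1-\Phi(\sqrt2)=0.0786\ldots
$$

*Moreover, $|\lambda_2-\rho|\le N^{-1/2}$ with probability tending to one.*

*(b) Along any sequence with $\mu\to\infty$ and $\mu/c\to0$, both $P_N$ and $\mathbb P(\lambda_2\ge\rho)$ equal $1-\Phi(\sqrt2+y)+o(1)$.*

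*(c) Along the same sequences,*

$$
\mathbb P\big(\max(\lambda_2,-\lambda_N)\le\rho\big)=o(1)+\begin{cases}\Phi(\sqrt2-y),&n\text{ even},\\ 2\Phi(\sqrt2+y)-1,&n\text{ odd}.\end{cases}
$$

The bound in (a) is sharp for every $c=L^\gamma$ with $1/2<\gamma<1$. Indeed, for fixed large $n$, as $N$ grows from $e^n$ the quantity $\log\mu$ moves in steps $o(1)$ from above $\log c$ to $-\infty$. Where $\mu\sim\log L$ we have $y\to0$, and the bound is attained. Where $\mu\sim c/\log L$ we have $y\to\infty$, and $P_N\to0$.

**Notation.** We use

$$
q=\frac c\Delta\le L^{-\kappa}\log L,\qquad \eta=L^{-\kappa/4}\frac{\sqrt c}{\Delta},\qquad \delta=\frac{\sqrt c\,\log L}{\Delta},\qquad R=\lceil L^{0.9}\rceil .
$$

By (2), $\eta\ge L^{-3/4}$ and

$$
\Delta/R^2=o(\eta),\qquad q/\sqrt\Delta=o(\eta),\qquad L\eta/\sqrt\Delta\to0,\qquad L\delta^2\to0. \tag{3}
$$

The letter $C$ denotes a constant, "whp" means with probability tending to one, and *negligible* means smaller than every power of $1/L$. The ball of radius $r$ about $x$ is $B_r(x)$. Finally, $z(\lambda)$ is the smaller root of $z=1/(\lambda-cz)$.

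## 3. Cavity method: solvability on a single instance

### 3.1. The criterion

The ingredients of the following statement are known from Gaussian belief propagation and from Ihara-type formulae [11, 12, 13]. We include the short proof.

**Proposition.** *The equations are solvable, with $\lambda=\lambda_2$, if $\lambda_2>\rho$. They are not solvable if $\lambda_2<\rho$.*

*Proof.* Suppose that positive fields $\omega$ exist, and root the cover anywhere. For a child $j$ of $i$ and a finitely supported $f$,

$$2J_{ij}f_if_j\le\omega_j^{(i)}f_j^2+J_{ij}^2f_i^2/\omega_j^{(i)}.$$

Summing over edges and using (1) gives $(f,Jf)\le\lambda|f|^2$. The spectrum of a tree is symmetric, so $\lambda\ge\rho$.

On each edge, the definitions give $\omega_i=\omega_i^{(j)}-J_{ij}^2/\omega_j^{(i)}$ and $h_i=h_i^{(j)}+J_{ij}h_j^{(i)}/\omega_j^{(i)}$. Hence $(v_i,v_j)$ is the unique solution of

$$
h_j^{(i)}=\omega_j^{(i)}v_j-J_{ij}v_i,\qquad h_i^{(j)}=\omega_i^{(j)}v_i-J_{ij}v_j. \tag{4}
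$$

Inserting (4) in $h_i=\omega_iv_i$ gives $Jv=\lambda v$. Since $v\ne0$ is orthogonal to $u$, we get $\lambda_2\ge\lambda\ge\rho$.

Conversely, let $\lambda=\lambda_2>\rho$. The inverse diagonal resolvent entries of the cover and of its branches are positive and solve the first equation in (1). For a second eigenvector $v$, the fields defined by (4) solve the second. ∎

### 3.2. Random regular graphs

For fixed degree $d\ge3$ we have $\rho=2\sqrt{d-1}$. By [6, Theorem 1.2], a positive multiple of $N^{2/3}(\lambda_2-\rho)$ converges to the Tracy–Widom law $F_1$. The equations are therefore solvable with limiting probability $1-F_1(0)\approx17\%$.

## 4. Erdős–Rényi graphs

It suffices to treat sequences with

$$
\liminf\mu>0,\qquad\mu/c\to0. \tag{5}
$$

Indeed, choose $n$ with $\mu\in[1,c)$ and pass to a subsequence on which $\mu/c$ converges. If the limit is positive, replace $n$ by $n-1$.

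Put $\ell=n-4$ and $p_k=c^k/N$. Then $p_\ell=2\mu/(c\Delta)^2\le q$, $\ell\sim L/\log c$ and $\ell\le\Delta$.

### 4.1. The leading hub

Suppose that no two neighbours of $x$ are adjacent. The *star* of $x$ consists of its neighbours $i=1,\dots,D$ and the numbers $d_i$ of their further edges. Put $m=\sum_id_i$.

A graph $H$ on $M\ge N-\sqrt N$ nodes is *good at level* $\lambda_*\sim\sqrt\Delta$ if:

- $\lambda_2(H)$, $-\lambda_{\min}(H)$ and $\rho(H)$ are at most $\lambda_*-3\eta$;
- all degrees are at most $2\Delta$, and at most $Ne^{-c/4}$ of them exceed $2c$;
- there are at least $cN/3-2\Delta(N-M)$ edges;
- every ball of radius $R$ contains at most one cycle.

These properties survive the deletion of nodes, and imply $\lambda_1(H)\ge c/2\gg\lambda_*$. On the complex disc $\mathbb D=\{|\lambda-\lambda_*|\le\eta\}$, the resolvents of $\pm A_H$ and of all subgraphs of the cover of $H$ are therefore analytic, with norm at most $L$.

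**Lemma 1.** *For each fixed $\Theta>1$ there is a family of stars with $D\sim\Delta$ and $|d_i-c|\le\sqrt c\log L$, each assigned a number $\lambda_*\sim\sqrt\Delta$, with the following properties. Call $x$ leading if its star is in the family and $\mathbb G-B_1(x)$ is good at level $\lambda_*$.*

*(i) The number of nodes whose star is in the family has bounded second moment.*

*(ii) A leading node exists with probability at least $1-1/\Theta-o(1)$.*

*(iii) Whp there is at most one, and if there is one then $\lambda_2$, $-\lambda_N$ and $\rho$ all equal $\lambda_*+o(\eta)$.*

The proof is in Appendix A.

We now condition on the star of $x$. Then $H=\mathbb G-B_1(x)$ is an ER graph. Up to an error $O(m^2/N)$ in total variation, the endpoints $X_1,\dots,X_m$ of the $m$ edges are independent uniform nodes of $H$. Let $I_i$ be the set of indices of the endpoints attached to $i$. Note that $m^2p_\ell\sim2\mu$.

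From now on, all estimates are restricted to the event that $H$ is good, and are uniform over the family of stars. We write $z=z(\lambda_*)\sim\Delta^{-1/2}$.

### 4.2. The eigenvalue on the finite graph

For $s=\pm1$, let $G=(\lambda-sA_H)^{-1}$. Let $g_a$ be the diagonal resolvent entry of the cover of $H$ at a lift of $a$. Let $Y_k(a,b)$ count the self-avoiding paths of length $k$ from $a$ to $b$. For such a path $\pi$, define

$$
w(\pi)=\frac{\det(\lambda-sA_{H-\pi})}{\det(\lambda-sA_H)},\qquad F_k(a,b)=s^k\sum_{\pi:a\to b,\ |\pi|=k}w(\pi),\qquad K=G-\sum_{k<\ell}F_k .
$$

The $F_k$ are the terms of the self-avoiding path expansion of the resolvent [14]. All these kernels are symmetric.

For a kernel $K$, let $\bar K$ be its vector of row averages. Let $\langle\cdot\rangle$ denote the average over all node indices, and set $[K]^2=\mathbb E\big(\mathbf 1_{\rm good}\langle|K|^2\rangle\big)$.

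**Lemma 2.** *There are deterministic $t_k>0$, with $t_0\sim z$ and $t_{k+1}\sim zt_k$ uniformly for $k<L$, such that the following holds uniformly for $\lambda\in\mathbb D$. Put $\sigma=t_\ell\sqrt{p_\ell}$, $\beta=t_{\ell-1}p_{\ell-1}$ and $Z=K-s^\ell t_\ell Y_\ell$.*

*(a) $[K]=O(\sigma)$, $[\bar K]=O(\beta)$ and $[\langle K\rangle+s^{\ell-1}\beta]=o(\beta)$.*

*(b) $[Z]=o(\sigma)$ and $[\bar Z]=O(t_\ell p_\ell)$.*

*(c) $\mathbb E\big(\mathbf 1_{\rm good}\langle|G_{aa}-g_a|\rangle\big)=o(\sigma+c\beta)$.*

*(d) $\langle Y_\ell\rangle/p_\ell\to1$ in $L^2$, and $\mathbb E\langle\bar Y_\ell^2\rangle+\mathbb E\langle Y_\ell(Y_\ell-1)\rangle=O(p_\ell^2)$.*

*(e) For a uniform node $a$, $g_a=z(1+O(\delta))$ throughout $\mathbb D$, except with negligible probability.*

The proof is in Appendix B. Define

$$
\nu=\sum_{u<v}Y_\ell(X_u,X_v),\qquad\hat\mu=\binom m2\langle Y_\ell\rangle=\mu(1+o_P(1)),\qquad T=t_\ell\sqrt\mu\,(1+y).
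$$

We have $m\sigma\sim t_\ell\sqrt{2\mu}$ and $m^2\beta\sim2t_\ell y\sqrt\mu$. Also $T\le N^{-1/(2-2\kappa)+o(1)}$.

Let $\mathcal E$ be the event that the $X_u$ are at mutual distance at least $\ell$, and that every non-backtracking path of length $\ell$ from one of them is self-avoiding. By a first moment bound,

$$\mathbb P(\mathcal E^c)\le C(m^2p_{\ell-1}+m\ell p_\ell)=O(\mu/c)\to0 .$$

On $\mathcal E$ we have $G(X_u,X_v)=K(X_u,X_v)$ for $u\ne v$.

We will compare both eigenvalues through the function

$$
f(\lambda)=\lambda-\sum_{i=1}^D\psi_i,\qquad\psi_i=\frac1{\lambda-S_i},\qquad S_i=\sum_{u\in I_i}g_{X_u}.
$$

By Lemma 2(e), whp $\psi_i=z(1+e_i)$ with all $e_i=O(\delta)$, so that $|e|^2\le CD\delta^2\to0$. For real $\lambda$ the $S_i$ are decreasing, and hence $f'\ge1$.

Put $\lambda_{(+)}=\lambda_2$ and $\lambda_{(-)}=-\lambda_N$. Eliminating first $H$ and then the neighbours of $x$ by Schur complements, we find that $\lambda_{(s)}$ solves

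$$
\lambda=\mathbf 1^T(\lambda-S-\Xi)^{-1}\mathbf 1,\qquad\text{so that}\qquad f(\lambda)=\psi^T\Xi\psi+O(D\|\Xi\|^2), \tag{6}
$$

provided $\|\Xi\|\le1$. Here $S=\mathrm{diag}(S_i)$ and

$$
\Xi_{ij}=\Xi^\circ_{ij}+\mathbf 1_{i=j}\sum_{u\in I_i}(G_{X_uX_u}-g_{X_u}),\qquad\Xi^\circ_{ij}=\sum_{u\in I_i,\,v\in I_j,\,u\ne v}K(X_u,X_v).
$$

The error terms below are analytic in $\lambda$. By Cauchy's formula, their moment bounds on $\partial\mathbb D$ control their suprema over $|\lambda-\lambda_*|\le\eta/2$. We may therefore evaluate them at the random point $\lambda_{(s)}$.

By Lemma 2(c), the entries of $\Xi-\Xi^\circ$ have total modulus $o_P(T)$. Given $H$, the mixed moment of two terms $K(X_u,X_v)$ on different unordered pairs is at most $\langle|\bar K|^2\rangle$ in modulus. Lemma 2(a) then gives

$$
\mathbb E\|\Xi^\circ\|_{\rm HS}^2\le CD^2(c^2\sigma^2+c^4\beta^2),\qquad
\mathbb E|\Xi^\circ\mathbf 1|^2\le CD(cm\sigma^2+c^2m^2\beta^2).
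$$

Both are $O(T^2)$. Since $|e|\to0$, (6) becomes

$$f(\lambda_{(s)})=z^2\big(\mathbf 1^T\Xi^\circ\mathbf 1+o_P(T)\big).$$

Next, the variance of $\sum_{u\ne v}Z(X_u,X_v)$ given $H$ is at most $2m^2\langle|Z|^2\rangle+4m^3\langle|\bar Z|^2\rangle$. By Lemma 2(b), its expectation is $o(t_\ell^2\mu)$. Hence

$$\mathbf 1^T\Xi^\circ\mathbf 1=m(m-1)\langle K\rangle+2s^\ell t_\ell(\nu-\hat\mu)+o_P(T).$$

Using Lemma 2(a) for $\langle K\rangle$, we obtain

$$
f(\lambda_{(s)})=2z^2t_\ell\Big(s^n\big(\nu-\hat\mu-sy\sqrt\mu\big)+o_P\big(\sqrt\mu(1+y)\big)\Big). \tag{7}
$$

The term $y\sqrt\mu$ is the subtracted mean of the cycles of length $n-1$, which are themselves absent.

### 4.3. The eigenvalue on the cover

Call *loop* a non-backtracking path in $H$, of positive length, from some $X_u$ to some $X_v$, possibly with $u=v$. Closed through the star, a loop $\pi$ defines an element of the fundamental group at $x$. Let $U_\pi$ be this element in the regular representation. Let $\tilde w(\pi)$ be the resolvent entry of the cover of $H$ between the ends of a lift of $\pi$.

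**Lemma 3.** *Simultaneously for all real $\lambda\in\mathbb D$, the operator $Q=\sum_{\rm loops}\tilde w(\pi)U_\pi$ satisfies*

$$\|Q\|=2t_\ell\big(\sqrt{(2\nu-1)_+}+o_P(\sqrt\mu)\big).$$

The proof is in Appendix C.

We repeat the two eliminations of Section 4.2 on the cover of $\mathbb G$, at $\lambda=\rho$. The entry $\Xi_{ij}$ is replaced by the part $Q_{ij}$ of $Q$ coming from loops from $I_i$ to $I_j$. These operators have non-negative entries, so the block operator $(Q_{ij})$ has norm at most $D\|Q\|$. The Schur complement on the lifts of $x$ is

$$f(\rho)-\sum_{i,j}\psi_i\psi_jQ_{ij}+O(L^C\|Q\|^2).$$

The operator $\rho-A$ is non-negative and not invertible, while the eliminated blocks are positive definite. The bottom of the spectrum of the Schur complement is therefore zero. For a symmetric operator with non-negative entries, the top of the spectrum equals the norm, and the norm is monotone in the entries. Thus

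$$
f(\rho)=2z^2t_\ell\Big(\sqrt{(2\nu-1)_+}+o_P(\sqrt\mu)\Big). \tag{8}
$$

### 4.4. Proof of the Theorem

Since $f'\ge1$, the sign of $\lambda_{(s)}-\rho$ is that of the difference between (7) and (8). The bound on $T$ also gives $|\lambda_2-\rho|\le N^{-1/2}$.

*The law of $\nu$.* Given $H$, the events $\{Y_\ell(X_u,X_v)\ge1\}$ depend on each other only through shared indices. By the Chen–Stein bound [15, Theorem 1], their number is within $Cm^3\langle\bar Y_\ell^2\rangle$ of a Poisson law in total variation. By Lemma 2(d), this error has mean $O(\mu^2/m)\to0$. Pairs with $Y_\ell\ge2$ contribute $O(m^2p_\ell^2)\to0$ on average to $\nu$. So, given $H$ and the star, $\nu$ is asymptotically Poisson with mean $\hat\mu$.

*Removing the conditioning.* Whether $x$ is leading is determined by $H$ and the star. We may therefore sum the conditional probabilities computed below over $x$ and over stars. By Lemma 1, this gives the unconditional probabilities up to $O(1/\Theta)+o(1)$. We then let $\Theta\to\infty$.

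*The case $\mu\to\infty$.* The variable $\mathcal Z=(\nu-\hat\mu)/\sqrt\mu$ is asymptotically standard normal, and $\sqrt{(2\nu-1)_+/\mu}\to\sqrt2$ in probability. Up to events of probability $o(1)$,

$$
\lambda_2\ge\rho\iff\mathcal Z\ge\sqrt2+y,\qquad-\lambda_N\ge\rho\iff(-1)^n(\mathcal Z+y)\ge\sqrt2,
$$

and the same holds with strict inequalities. Together with the Proposition, this proves (b) and (c), and it proves (a) along these sequences.

*The case $\mu\to\mu_0\in(0,\infty)$.* Now $y\to0$. Let $j$ be the least positive integer with $j-\sqrt{2j-1}\ge\mu_0$. By (7) and (8), $\lambda_2\ge\rho$ whp requires $\nu\ge j$. Let $\Gamma_j$ be a Gamma variable of shape $j$, and put $a=\sqrt{4j-2}$. Since $4(j-\sqrt{2j-1})=(a-\sqrt2)^2$,

$$
\mathbb P\big(\mathrm{Poisson}(\mu_0)\ge j\big)=\mathbb P(\Gamma_j\le\mu_0)\le\mathbb P\big(2\sqrt{\Gamma_j}\le a-\sqrt2\big).
$$

The density of $2\sqrt{\Gamma_j}$ is proportional to $u^{2j-1}e^{-u^2/4}$ on $u>0$. Its ratio to the normal density of mean $a$ and variance one has logarithmic derivative $(u-a)^2/(2u)\ge0$. Hence $2\sqrt{\Gamma_j}$ stochastically dominates that normal law, and the last probability is at most $1-\Phi(\sqrt2)$. ∎

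## 5. Conclusions

For ER graphs in the range (2), the single-instance equations of [2] have no solution with positive inverse variances on at least $92.1\%-o(1)$ of the instances, and the constant $\Phi(\sqrt2)$ is optimal. This happens although the spectral gap is large and the graph is locally a tree. The equations fail narrowly: the threshold $\rho$ at which their positive fields disappear is within $N^{-1/2}$ of $\lambda_2$.

The result concerns exact solvability on one instance, and does not dispute the numerical accuracy of the distributional equations in [2]. We have not treated irregular ensembles of bounded degree, Markov matrices, or the critical scale $c\asymp\log N$.

## Appendix A. The leading hub: proof of Lemma 1

That the first two spheres about a hub determine its eigenvalue is due to [10]. We give a direct proof because we also need the universal cover.

### A.1. Reduction to balls

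Fix a small $\varepsilon<0.01$. Call a node *large* if its degree exceeds $\varepsilon\Delta$, and a *hub* if its degree is at least $0.99\Delta$. A degree exceeds $u\Delta$ with probability $N^{-u+o(1)}$, while connecting paths of length $O(R)$ contribute a factor $N^{o(1)}$. First moment bounds therefore show that whp:

- every ball of radius $3R$ contains at most one cycle, and none if its centre is large;
- the degrees of the large nodes in any such ball sum to at most $(1+\varepsilon)\Delta$;
- the last three conditions for goodness hold for $\mathbb G$.

In particular, the balls $B_R(x)$ about hubs are disjoint trees whose other degrees are at most $0.02\Delta$. Let $\theta_x$ be the top eigenvalue of $B_R(x)$.

We use [16, Theorem 1.1]: whp, if the edges at any set of at most $10N/c$ nodes are deleted, leaving maximal degree $d'$, then the new adjacency matrix satisfies $\|A'-\mathbb EA\|\le C(\sqrt c+\sqrt{d'})$. We apply this to the large nodes. The deleted edges form trees with $O(1)$ large nodes each, which become disjoint stars after removing $O(1)$ edges per tree. For small $\varepsilon$ and every $\phi$ vanishing on hubs, it follows that

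$$
\big|(\phi,A\phi)-p(\phi,\mathbf 1)^2\big|\le\big(\sqrt{0.99\Delta}+C\sqrt{\varepsilon\Delta}+O(1)\big)|\phi|^2\le0.999\sqrt\Delta\,|\phi|^2 .
$$

The same bound holds on the cover without the rank-one term, because a forest of maximal degree $d'$ has norm at most $2\sqrt{d'}$.

For each hub let $\chi_x(v)=\cos\big(\pi\min(\mathrm{dist}(x,v),R)/2R\big)$, and let $\chi_0=(1-\sum_x\chi_x^2)^{1/2}$. The standard IMS localisation identity reads

$$
(\phi,A\phi)-\sum_\alpha(\chi_\alpha\phi,A\chi_\alpha\phi)=\frac12\sum_{u,v,\alpha}A_{uv}\phi_u\phi_v\big(\chi_\alpha(u)-\chi_\alpha(v)\big)^2=O(\Delta/R^2)|\phi|^2 .
$$

Imposing $(\chi_0\phi,\mathbf 1)=0$ in the case of $\lambda_2$, we obtain

$$
\lambda_2,\ -\lambda_N,\ \rho\ \le\ \max\big(0.999\sqrt\Delta,\ \max_x\theta_x\big)+o(\eta). \tag{A.1}
$$

The same argument applies to $\mathbb G-B_1(x)$, with $x$ omitted from the maximum.

Conversely, all three quantities are at least $\theta_x$. For $\rho$ and $-\lambda_N$, this holds because the ball is a tree. For $\lambda_2$ it follows by interlacing, since the graph outside $B_{R+1}(x)$ has mean degree at least $c/2>\theta_x$.

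### A.2. The eigenvalue of a ball

Let $D_*\sim\Delta$ be the largest integer such that, on average, at least $\log L$ nodes have degree at least $D_*$. Successive degree probabilities near $D_*$ have ratio $\sim q$. Hence whp no degree exceeds $D_*+1$, and the mean number of nodes of degree at least $D_*-j$ is at most $(2/q)^{j+1}\log L$. Call the nodes of degree $D_*$ or $D_*+1$ *candidates*.

A ball about a hub has $N^{o(1)}$ nodes. Given the degree $D$, and on the above events, its law is therefore at most $1+o(1)$ times that of $D$ independent Galton–Watson branches. Their offspring law is Poisson$(c)$ conditioned to be at most $0.02\Delta$.

Let $g=z(\lambda)(1+\xi)$ be the root resolvent entry of a branch at $\lambda\sim\sqrt\Delta$. By induction $1\le\lambda g\le1.03$, so $|\xi|\le0.04$. If the root has $d$ children, then

$$
1+\xi=\frac1{1-\tau},\qquad\tau=z(\lambda)^2\Big(d-c+\sum_{a\le d}\xi_a\Big). \tag{A.2}
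$$

This gives $\|\xi\|_4\le C\sqrt c/\Delta+Cq\|\xi_a\|_4$, and then $|\mathbb E\xi|\le Cq/\Delta+Cq|\mathbb E\xi_a|$ away from the leaves. Iterating from the leaves, and using (A.2) once more, we get

$$
\|\xi\|_4\le\frac{C\sqrt c}\Delta,\qquad|\mathbb E\xi|\le\frac{Cq}\Delta,\qquad\big\|\xi-z(\lambda)^2(d-c)\big\|_2\le\frac{Cq}\Delta. \tag{A.3}
$$

For real $D'\sim\Delta$, the number $\Lambda(D')=D'/\sqrt{D'-c}$ solves $\lambda=D'z(\lambda)$, and $\Lambda'\sim1/(2\sqrt\Delta)$. Thus $\theta_x<\Lambda(D')$ exactly when $D+\sum_i\xi_i<D'$ at $\lambda=\Lambda(D')$.

*Hubs of degree $D_*-j$, $j\ge1$.* Take $D'=D_*-\frac12$. By (A.3) and $|\xi|\le0.04$, we have $\mathbb Eq^{-10\xi}=1+o(1/\Delta)$. Hence $\mathbb P(\sum_i\xi_i\ge j-\frac12)\le2q^{10j-5}$. A union bound shows that whp all these hubs have $\theta_x<\Lambda(D_*-\frac12)$.

*Candidates.* Define the score $\Sigma_x=D+m/D-c$. Whp it equals $D+O(\sqrt q\log L)$ for all candidates. Fix $D'\in[D-1,D+1]$. By (A.3) and Chebyshev's inequality, $D+\sum_i\xi_i=\Sigma_x+O(q)$ except with probability $O(1/\Delta)$. A union bound over candidates and over a grid of $D'$ of mesh $q$ costs $O(\log L/(q^2\Delta))=o(1)$. So whp, for all candidates,

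$$
\theta_x=\Lambda(\Sigma_x+O(q))=\Lambda(\Sigma_x)+o(\eta). \tag{A.4}
$$

### A.3. Separation of the best candidate

Given $D$, the variable $m$ is binomial. By the Berry–Esseen theorem, $(\Sigma_x-D)\sqrt{D/c}$ is within Kolmogorov distance $O((c\Delta)^{-1/2})$ of a standard normal. This error remains $o(1)$ after multiplication by the mean number of candidates. The normal hazard rate is $O(\log L)$ below $\log L$, and the tail beyond is negligible. Since $\eta\sqrt\Delta=L^{-\kappa/4}\sqrt q$, the mean number $\mathcal N(u)$ of candidates with score at least $u$ satisfies, uniformly in $u$,

$$
\mathcal N(u)-\mathcal N(u+10\eta\sqrt\Delta)=o(1+\mathcal N(u)). \tag{A.5}
$$

We can therefore choose $u_0$ with $\mathcal N(u_0)\to\Theta$. The family in Lemma 1 consists of the candidate stars with score at least $u_0$ and with all $|d_i-c|\le\sqrt c\log L$. Whp the last condition excludes no candidate. We set $\lambda_*=\Lambda(\Sigma_x)$.

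The mean number of pairs of candidates within distance four is $o(1)$. Two prescribed stars at larger distance occur with at most $1+o(1)$ times the product of their probabilities. So the number of nodes in the family has mean $\Theta+o(1)$ and variance at most $\Theta+o(1)$. This proves (i), and shows that there is such a node with probability at least $1-1/\Theta-o(1)$.

By (A.5) and the same pair bound, whp no candidate has a score within $10\eta\sqrt\Delta$ of that of another node in the family. The best node therefore exceeds all other hubs by at least $4\eta$ in $\theta$, and is leading by (A.1). This proves (ii).

Finally, if $x$ is leading, every other hub has $\theta\le\rho(\mathbb G-B_1(x))\le\lambda_*-3\eta$. Then (A.1), its converse and (A.4) give (iii). ∎

## Appendix B. The resolvent between random nodes: proof of Lemma 2

Throughout, $H$ is an ER graph on $M=N-O(L)$ nodes. Expectations involving resolvents include $\mathbf 1_{\rm good}$.

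### B.1. Local estimates

Fix an integer $r\ge10/\kappa$. Let $G$ be the resolvent of a good graph, or of a subgraph of its cover. Suppose that all degrees in $B_r(v)$ are at most $3c$. The ball has at most one cycle, so its norm is at most $4\sqrt c$. In the identity

$$G=\sum_{j<2r}\frac{(sA)^j}{\lambda^{j+1}}+\lambda^{-2r}A^rGA^r,$$

the $(v,v)$ entry of the last term is thus at most $L(17q)^r\le L^{-5}$. This has three consequences on $\mathbb D$.

1. $G_{vv}=z(1+o(1))$.
2. If the ball is a tree, then $G_{vv}$ equals the root resolvent entry of the ball at $\lambda_*$, up to a factor $1+o(1/L)$. Here we use (3).
3. If moreover its degrees are $c+O(\sqrt c\log L)$, then $G_{vv}=z(1+O(\delta))$. Indeed, (A.2) gives $|\xi|\le C(\delta+q\max_a|\xi_a|)$.

The third statement and a Chernoff bound prove (e).

### B.2. The weight of a path

Let $\pi=(v_0,\dots,v_k)$ consist of distinct nodes, with $k\le L$. Let $\Gamma$ be $\pi$, possibly with one chord from $v_k$ to an earlier node. We construct $t_k$ such that, for each fixed $b\ge1$, uniformly,

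$$
\mathbb E\Big(\sup_{\mathbb D}|w(\pi)/t_k-1|^b+\sup_{\mathbb D}|\tilde w(\pi)/t_k-1|^b\ \Big|\ \Gamma\subset H\Big)\to0. \tag{B.1}
$$

By Cramer's rule, $w(\pi)$ is the product over $j$ of the diagonal resolvent entry at $v_j$ in $H-\{v_0,\dots,v_{j-1}\}$. Similarly, $\tilde w(\pi)$ is the product of the root entries of the successive forward branches of the cover.

Explore breadth-first from all nodes of $\pi$ to depth $r+1$. When $H$ is good, this produces a forest with at most $L^C$ nodes. Its law is at most $1+o(1)$ times that of independent Poisson$(c)$ trees. Given the forest, the unexamined pairs of its nodes are edges independently with probability $p$.

Call a *defect* any such extra edge, or any explored node whose offspring number differs from $c$ by more than $\sqrt c\log L$. The number $B$ of defects is dominated by a sum of $L^C$ independent trials of negligible success probability. Hence $\mathbb E(L^{CB}\mathbf 1_{B\ge1})$ is negligible for every $C$. The same holds for any fixed depth of exploration.

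In the tree formed by $\pi$ and the forest, let $\gamma_j$ be the root resolvent entry at $\lambda_*$ of the forward ball of radius $r$ about $v_j$. If this ball contains a defective node, set $\gamma_j=z$ instead. Define, under the Poisson law,

$$t_k=\exp\sum_{j=0}^k\mathbb E\log\gamma_j .$$

The law of $\gamma_j$ depends only on $k-j$, and $\log\gamma_j=\log z+O(\delta)$. This gives $t_0\sim z$ and $t_{k+1}\sim zt_k$.

The $\gamma_j$ in each residue class of $j$ modulo $r+1$ are independent. By the inequalities of Hölder and Hoeffding,

$$\mathbb E\Big(\prod_j\gamma_j\big/t_k\Big)^b\le e^{Cb^2L\delta^2}\to1$$

for every real $b$. So $\prod_j\gamma_j/t_k\to1$ in every $L^b$.

By B.1, the $j$th factor of either weight is $\gamma_j(1+o(1/L))$, unless a defect or the chord lies within distance $r$ of $v_j$ in this tree. Each of these affects $O(1)$ factors, and every factor has modulus at most $L$. If $B=0$, the factors affected by the chord are still $z(1+o(1))$. Thus the ratio of either weight to $\prod_j\gamma_j$ is $1+o(1)$ if $B=0$, and at most $2L^{CB}$ in modulus always. This proves (B.1).

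We also need to extend paths. At $\lambda=\lambda_*-\eta$, let $\mathcal C_j(\pi)$ be the sum of $\tilde w(\pi')^2$ over all non-backtracking extensions $\pi'$ of $\pi$ by at least $j$ steps. The resolvent of the branch at $v_k$ has norm at most $L$ and root entry at least $1/\lambda$. Hence $\mathcal C_0(\pi)\le L^4\tilde w(\pi)^2$.

If all degrees within distance $j+2r$ of $v_k$ are at most $2c$, each of the first $j+r$ steps multiplies the sum of squares by at most $Cq$. The opposite event has negligible probability. Therefore, for fixed $j$,

$$
\mathbb E\big(\mathcal C_j(\pi)\mid\Gamma\subset H\big)\le C_jq^jt_k^2 . \tag{B.2}
$$

### B.3. The number of paths

For $k\le\ell$, we claim

$$
\mathbb E\langle Y_k^3\rangle\le Cp_k,\quad\mathbb E\langle Y_k(Y_k-1)\rangle\le Cp_k^2,\quad\mathbb E\langle\bar Y_k^3\rangle\le Cp_k^3,\quad\langle Y_k\rangle/p_k\xrightarrow{L^2}1. \tag{B.3}
$$

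Let $\Gamma$ be a union of at most two paths of length $k$. Weight a further path by $p$ for each edge outside $\Gamma$, and by an extra factor $2$ whenever such an edge ends in $\Gamma$. Let $\varphi=2$ on $\Gamma$ and $\varphi=1$ elsewhere. The one-step weighted sum of $\varphi$ is at most $c(1+O(L/N))\varphi$. So the paths of length $j\le k$ from a node $a$ have total weight at most $(1+o(1))\varphi(a)c^j$. Adding one path at a time gives the last two claims.

Now fix both ends, and cut a path not contained in $\Gamma$ at its last edge outside $\Gamma$. These paths have total weight at most $C\sum_i4^ipc^{k-i-1}\le Cp_k$. This gives the second claim.

For the first claim, it remains to count third paths inside the union of the first two. There are at most $2^b$ of them, where $b$ is the cycle rank of the union. This is the extra factor already included in the weight of the second path. So (B.3) holds, and (d) follows.

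For any collection of $Y$ paths, $|\sum(w-t_k)|^2\le Y^{3/2}(\sum|w-t_k|^4)^{1/2}$. By (B.1), (B.3) and the Cauchy–Schwarz inequality,

$$
[F_k-s^kt_kY_k]=o(t_k\sqrt{p_k}),\qquad[\bar F_k-s^kt_k\bar Y_k]=o(t_kp_k). \tag{B.4}
$$

The numbers $t_kp_k$ grow with ratio $\sim cz\to\infty$, and $N\beta\ge N^{\kappa-o(1)}$. On the other hand, $\|G\|\le L$ gives $[\bar G]\le L/M=o(\beta)$. Thus the average of the long paths cancels that of the short ones. With (B.3) and (B.4), this proves the claims on $\bar K$, $\langle K\rangle$ and $\bar Z$ in (a) and (b).

### B.4. Long paths

Put $K'=K-F_\ell$. We have $K'(i,i)=0$. For $j\ne i$, expanding $G$ and each $F_k$ in the first step gives

$$
K'_H(i,j)=sG_{ii}\sum_aA_{ia}K_{H-i}(a,j). \tag{B.5}
$$

We use this to bound $K'$ by a small multiple of $K$. A weight is needed because $G_{ii}$ can be large near hubs.

Define recursively $\mathrm{lev}_H(i)=r+1$ if $\deg i>2c$, and otherwise

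$$\mathrm{lev}_H(i)=\big(\max_{a\in\partial i}\mathrm{lev}_{H-i}(a)-1\big)_+,$$

with an empty maximum equal to zero. Level zero implies that the degrees in $B_r(i)$ are at most $2c+1$. Positive level implies that one of them exceeds $2c$, which happens for a negligible fraction of the nodes. Put $V_H(i)=L^{4\,\mathrm{lev}_H(i)}$. By B.1 and $|G_{ii}|\le L$,

$$
V_H(i)|G_{ii}|^2\le\frac{2W}\Delta,\qquad W=1+\frac1L\sum_{a:\,V(a)>1}A_{ia}V(a)+L^C\mathbf 1_{\deg i>2c}, \tag{B.6}
$$

where $V=V_{H-i}$.

Condition on a good $H-i$. The $A_{ia}$ are then independent Bernoulli variables, and

$$
\mathbb EW^2\le2,\qquad\mathbb E\big((W-1)\deg i\mid A_{ia}=1\big)\le V(a),\qquad\mathbb E(W\mid A_{ia}=A_{ib}=1)\le V(a)+V(b).
$$

Applying Cauchy–Schwarz to the sum in the part multiplied by $W-1$, we find for any vector $\phi$ determined by $H-i$

$$
\mathbb E\Big(W\Big|\sum_aA_{ia}\phi_a\Big|^2\Big)\le2c\langle V|\phi|^2\rangle+c^2|\langle\phi\rangle|^2 . \tag{B.7}
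$$

Given a path from $a$, we have $V(a)=1$ except with negligible probability. The proof of (B.4) therefore also gives $\mathbb E\langle V|F_\ell|^2\rangle\le C\sigma^2$ and $\mathbb E\langle V|F_k|\rangle\le Ct_kp_k$.

Let $u_M=\mathbb E\langle V(i)|K'(i,j)|^2\rangle$ on $M$ nodes. Combining (B.5)–(B.7) with $K=F_\ell+K'$ gives

$$
u_M\le Cq(u_{M-1}+\sigma^2)+Cc^2\beta^2/\Delta .
$$

The last term is $O(p_\ell\sigma^2)=O(q\sigma^2)$. Trivially $u_M\le N^C$, so $L$ iterations give $u_M\le Cq\sigma^2$. With (B.3) and (B.4), this completes (a) and (b).

### B.5. Diagonal entries

Let $\hat g_i$ be the root resolvent entry of the tree of self-avoiding paths from $i$ [17]. This tree is a subtree of the cover, so (B.6) also holds for $\hat g_i$. Since $1/\hat g_i=\lambda-\sum_aA_{ia}\hat g_a^{H-i}$,

$$
G_{ii}-\hat g_i=G_{ii}\hat g_i\Big(\sum_aA_{ia}(G_{aa}-\hat g_a)^{H-i}+\sum_{a\ne b}A_{ia}A_{ib}G^{H-i}_{ab}\Big).
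$$

In the last sum, write $G=K+\sum_{k<\ell}F_k$. By (a), the part containing $K$ has $L^2$ norm $O(c\sigma+c^2\beta)$. The rest, multiplied by $W$, has mean modulus at most $Cc^2\sum_{k<\ell}t_kp_k=O(c^2\beta)$. Thus $u'_M=\mathbb E\langle V(i)|G_{ii}-\hat g_i|\rangle$ satisfies

$$u'_M\le Cq(u'_{M-1}+\sigma+c\beta).$$

Iterating as before gives $u'_M\le Cq(\sigma+c\beta)$.

It remains to compare $\hat g_i$ with $g_i$. Let $\phi$ be the root resolvent column of the self-avoiding tree, and let $\zeta$ be the restriction of $A\phi$ to the rest of the cover. The resolvent identity gives $g_i-\hat g_i=\zeta^T(\lambda-A)^{-1}\zeta$, so $|g_i-\hat g_i|\le L|\zeta|^2$.

The entries of $\zeta$ correspond to self-avoiding paths $\pi$ followed by a chord. By the walk expansion, each is bounded by $\tilde w(\pi)$ at $\lambda_*-\eta$. Using (B.1) for lengths below $L$ and (B.2) for the rest,

$$
\mathbb E|\zeta|^2\le C\sum_{k<L}kp\,c^kt_k^2+C\Delta c^Lt_L^2=O(p).
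$$

Since $Lp=o(\beta)$, this proves (c). ∎

## Appendix C. The free group of the cycles: proof of Lemma 3

We use two facts about the regular representation of a free group.

- For $\nu\ge1$ free generators, $\|\sum_i(U_i+U_i^{-1})\|=2\sqrt{2\nu-1}$ [18].
- A combination of distinct reduced words of length $k$ has norm at most $k+1$ times the $\ell^2$ norm of its coefficients [19, Lemma 1.4].

Distinct loops of length $k$ give distinct reduced words of length $k+4$ in the free group on the edges of $\mathbb G$. Passing to this larger group does not change norms. We work on the event $\mathcal E$.

### C.1. Longer loops

For fixed $j\ge1$, let $\mathcal M_j$ be the sum of $\tilde w^2$ over loops of length at least $\ell+j$. We evaluate it at $\lambda_*-\eta$, where it is largest.

Consider loops from $X_u$ to $X_v$ with $u\ne v$. The endpoint $X_v$ is independent of $H$ and $X_u$. By (B.2), applied to the first $\ell$ steps, these loops contribute on average at most $C_jm^2p_\ell q^jt_\ell^2$.

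A loop with $u=v$ either stays self-avoiding for $L$ steps, or begins with a self-avoiding path of length $k\in[\ell,L)$ followed by a chord. By (B.2), these contribute on average at most

$$
Cmc^Lt_L^2+C_jm\sum_{k=\ell}^{L-1}kp\,c^kt_k^2\,q^{(\ell+j-k)_+}\le C_j\,m\ell c\,p_\ell\,q^jt_\ell^2 .
$$

Since $\ell c\le2m$, we conclude that

$$
\mathcal M_j=O_P(q^j\mu t_\ell^2). \tag{C.1}
$$

On the sphere of radius $k$ in the cover, a column of $(\lambda-A)^{-1}$ agrees with that of $(A/\lambda)^k(\lambda-A)^{-1}$. So the loops of length $k$ also satisfy $\sum\tilde w^2\le mL^2e^{-2k\eta/\lambda}$. We use this bound for $k>L^3$, and (C.1) otherwise. By [19], the loops of length at least $\ell+j$ contribute at most $L^C\mathcal M_j^{1/2}+N^{-10}$ to $\|Q\|$. We fix $j$ so large that this is $o_P(t_\ell\sqrt\mu)$, and call the remaining loops *short*.

### C.2. Short loops are free

Identify all the $X_u$ to a single root. Consider connected subgraphs containing the root, with no other leaf, with cycle rank $b\in\{1,2,3\}$ and with $e\le3\ell$ edges. They have $e-b$ further nodes, and there are at most $L^C$ shapes. Their mean number is at most $L^Cm^6N^{e-b}p^e\le L^{C'}c^{e-b\ell}$. Hence whp every such subgraph has

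$$
e\ge b\ell-C. \tag{C.2}
$$

A subgraph of larger rank contains one of each smaller positive rank. By (C.2), a short loop therefore traces a subgraph of rank one. This is a cycle of length $\ell+O(1)$, traversed once and joined to the root by a stem of length $O(1)$.

Take two short loops that are neither equal nor inverse. Their union has rank at least two. By (C.2), its rank is exactly two, and the loops share only $O(1)$ edges. Their intersection is thus acyclic, and by Euler's formula it is connected. It contains the root, so it misses the middle edge of each loop.

So each inverse pair of short loops has an edge that it uses once and that no other short loop uses. The homomorphism that erases all other edges sends these pairs to distinct generators. Hence one representative from each pair gives a free family.

There are $\nu$ pairs of length $\ell$. By [18], giving each the weight $t_\ell$ produces an operator of norm $2t_\ell\sqrt{(2\nu-1)_+}$. By [19], applied to words of length one in this free family, the remaining contribution of short loops has norm at most

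$$
2\Big(\sum_{|\pi|=\ell}\sup_{\mathbb D}|\tilde w(\pi)-t_\ell|^2+\mathcal M_1\Big)^{1/2}.
$$

This is $o_P(t_\ell\sqrt\mu)$ by (B.1) and (C.1). ∎
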